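# On the number of decomposition rounds needed for time-consistent critical policies in nonconvex multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario decomposition can approximate critical policies of nonconvex stochastic programs. However, a policy that is nearly critical on average may be far from critical once part of the uncertainty has been revealed. We determine the cost of ruling this out. Consider $T$-stage programs on finite scenario trees, with convex constraints acting on each stage separately, and with normalized Lipschitz scenario costs of the form smooth convex minus weakly convex. For fixed $T$, the worst-case number of rounds, over all trees and dimensions, needed to compute a policy that is $\varepsilon$-critical at every node is of order $\varepsilon^{-(T+1)}$. The upper bound does not depend on the scenario probabilities. The lower bound holds for all randomized methods with messages of polynomial length, even if they solve scenario subproblems globally and return only the first-stage decision. When the convex part is nonsmooth, the exponent lies between $T+1$ and $T+2$. For smooth problems with globally elicitable convexity, the number of rounds is instead polynomial in $T$, $1/\varepsilon$ and the diameter of the feasible set.

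**Keywords** Nonconvex optimization · Scenario decomposition · Time consistency · Communication complexity

**Mathematics Subject Classification (2020)** 90C15 · 90C26 · 90C60 · 68Q11

## 1 Introduction

This work concerns the cost of computing critical policies of nonconvex multistage stochastic programs by scenario decomposition. Its starting point is the method of de Oliveira and Souza [1], which extends progressive decoupling [2] and progressive hedging [3] to differences of convex and weakly convex functions. That method accepts any number of stages and does not need convexity to be elicitable. Its rate of convergence is left open in [1]. We ask what rate any decomposition method can achieve.

The answer depends on what is required of an approximate solution. Exact criticality is time consistent, in the spirit of [4]: at every node of the scenario tree, the rest of a critical policy is critical for the rest of the problem. A small mean-square residual has no such property, because it says nothing about nodes of small probability. One may reoptimize at those nodes, but this changes the conditional gradients at their ancestors, whose decisions may then cease to be critical.

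We show that this difficulty costs one factor of order $1/\varepsilon$ per stage. Suppose that the residual must be at most $\varepsilon$ at all nodes of the realized scenario, with probability at least $1-\delta$. The case $\delta=0$ is time consistency. Assume stagewise constraints, a smooth convex part, the normalization of § 2.1, and messages of polynomial length. Then, for an absolute constant $c_0>0$ and all $\varepsilon\le c_0$, the optimal worst-case number $R$ of rounds satisfies

$$
\frac{c_0^2}{2\varepsilon^{2}}\min\Big\{\frac1\delta,\Big(\frac{c_0}{\varepsilon}\Big)^{T-1}\Big\}\;\le\;R\;\le\;\frac{150\,T}{\varepsilon^{2}}\min\Big\{\frac1\delta,\Big(\frac{8}{\varepsilon}\Big)^{T-1}\Big\}. \tag{1}
$$

The hard instances have $C^\infty$ costs and a number of variables per scenario that is polynomial in $T$ and $1/\varepsilon$. On them, the number of rounds is at least proportional to the number of scenarios, although all scenarios are processed in parallel.

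Decomposition beyond elicitable convexity has been studied under semimonotonicity [5], for two-stage problems with structured recourse [6], and in stochastic control [7]. For smooth minimization, the order $\varepsilon^{-2}$ is optimal for gradient methods [8], even with polynomially many parallel queries [9]; see [10] for distributed oracle models. These lower bounds involve neither stages nor unrestricted local computation. The exponential growth in (1) also differs from the two familiar ones in multistage programming. One concerns the size of a sampled tree [11], whereas our tree is given and processing all of it counts as one round. The other concerns the state dimension in global solution by dual dynamic programming, whose iteration count is polynomial in the horizon [12, 13]. We know of no earlier matching bounds for criticality at every node.

Our upper bound combines projected gradient steps with the stopping-time argument behind Doob's maximal inequality. The lower bound borrows the idea of a nonconvex chain from [8] and that of pointer chasing from communication complexity [14]. Chains of random matchings appear in [15], and communication lower bounds for discrete local search in [16]. The exponential length comes from laying the chain along a depth-first traversal of the tree, so that each scenario carries only a small part of it.

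Section 2 describes the problem and the computational model. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 concludes.

**Notation.** Norms are Euclidean, $\mathtt{proj}_C$ is the projection onto $C$, and $[Q]:=\{1,\dots,Q\}$. The convex and Clarke subdifferentials are $\partial$ and $\partial^{\mathsf C}$. We write $a_+:=\max\{a,0\}$ and $1/0:=\infty$. Congruences are modulo 2.

## 2 Preliminaries

### 2.1 Problem statement

As in [1, § 2.2.1], each decision $x_t\in\mathbb R^{n_t}$, $t=1,\dots,T$, is followed by a random event $\xi_t$. The scenario $\xi=(\xi_1,\dots,\xi_T)$ takes $N$ values, all with positive probability. A *node* of stage $t$ is the set of scenarios with a given history $(\xi_1,\dots,\xi_{t-1})$, and $\mathbb E_t$ denotes expectation conditional on that history. The only node of stage 1 is the *root*. Let $n:=n_1+\dots+n_T$, and let $S$ be the subspace of policies for which each $x_t$ is constant on the nodes of stage $t$. We consider

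$$
\min_{x\in X\cap S}\ F(x):=\mathbb E\,[f(x(\xi),\xi)],\qquad f=c-w, \tag{2}
$$

under the following assumptions, for every $\xi$:

i) $c(\cdot,\xi)$ and $w(\cdot,\xi)+\frac12\|\cdot\|^2$ are convex on $\mathbb R^n$, and both $c(\cdot,\xi)$ and $w(\cdot,\xi)$ are 1-Lipschitz in each $x_t$;

ii) $x\in X$ means $x(\xi)\in X(\xi):=X_1(\xi)\times\dots\times X_T(\xi)$, where $X_t$ is nonempty, compact, convex, and constant on the nodes of stage $t$;

iii) the oscillation $\max f(\cdot,\xi)-\min f(\cdot,\xi)$ over $X(\xi)$ is at most $T$.

Thus the data are of unit size per stage. We say that the problem has a *smooth convex part* if $\nabla c(\cdot,\xi)$ exists and is 1-Lipschitz. This includes $c\equiv0$ and allows $w$ to be nonsmooth. Constraints linking several stages are treated in § 3.3.

### 2.2 Critical Policies and Time Consistency

Given $x\in X\cap S$ and a random vector $s=(s_1,\dots,s_T)$, define the residuals

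$$
\rho_t:=x_t-\mathtt{proj}_{X_t}\big(x_t-\mathbb E_t s_t\big),\qquad t=1,\dots,T.
$$

A policy is critical in the sense of [1] if some selection $s(\xi)\in\partial c(x(\xi),\xi)-\partial^{\mathsf C}w(x(\xi),\xi)$ satisfies $\mathbb E\langle s,x'-x\rangle\ge0$ for all $x'\in X\cap S$. By ii), this means that all its residuals vanish.

**Definition 2.1** Let $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. A policy $x\in X\cap S$ is *$(\varepsilon,\delta)$-critical* if there are $\hat x$ and $s$ such that, for all $\xi$,

$$
\max_t\|\hat x_t(\xi)-x_t(\xi)\|\le\varepsilon,\qquad s(\xi)\in\partial c(\hat x(\xi),\xi)-\partial^{\mathsf C}w(x(\xi),\xi),
$$

and $\mathbb P(\max_t\|\rho_t\|>\varepsilon)\le\delta$.

The point $\hat x$ serves only to accommodate a nonsmooth $c$. For a smooth convex part, our algorithms give $\hat x=x$.

The problem that remains at a node $v$ of stage $t$ is obtained by freezing $x_1,\dots,x_{t-1}$ and conditioning on $v$. Its mean-square residual is $\mathbb E[\sum_{j\ge t}\|\rho_j\|^2\mid v]$. If this is at most $\varepsilon^2$ at every node, then $x$ is $(\varepsilon,0)$-critical. Conversely, $(\varepsilon,0)$-criticality bounds it by $T\varepsilon^2$ at every node. Hence, up to a factor $\sqrt T$, the case $\delta=0$ asks that the usual stopping test remain satisfied as information is revealed.

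### 2.3 Decomposition Methods

The tree, its probabilities and the sets $X_t$ are public. Each scenario $\xi$ has a *worker* who knows $c(\cdot,\xi)$ and $w(\cdot,\xi)$ completely.

**Definition 2.2** In one *round* of a *$B$-bit decomposition method*, all workers simultaneously publish strings of $B$ bits. Each string is an arbitrary function of the worker's own data, the public data, the earlier strings and a shared random seed. The output is a function of the public data, all strings and the seed.

Local computation is unrestricted. In particular, a worker may solve nonconvex subproblems to global optimality. The methods of [1–3], with finite-precision messages, fit this description for any rule that updates their parameters from published information. Some limit on $B$ is necessary, since otherwise the workers could publish accurate descriptions of their functions at once.

### 2.4 Three Elementary Inequalities

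Suppose that $\nabla c(\cdot,\xi)$ is $(L-1)$-Lipschitz, with $L\ge1$. By i), every $s\in\nabla c(z,\xi)-\partial^{\mathsf C}w(z,\xi)$ satisfies $\|s_t\|\le2$ for all $t$, and

$$
f(z',\xi)\le f(z,\xi)+\langle s,z'-z\rangle+\tfrac L2\|z'-z\|^2\quad\text{for all }z'. \tag{3}
$$

Next, let $C$ be closed and convex, let $z,z^\circ\in C$, and set $\rho:=z-\mathtt{proj}_C(z-g)$ for some vector $g$. Then

$$
\|\rho\|\le L\,\|z-\mathtt{proj}_C(z-g/L)\|\quad\text{for all }L\ge1, \tag{4}
$$

$$
\langle g,z-z^\circ\rangle\le\|\rho\|\,\big(\|g\|+\|z-z^\circ\|\big). \tag{5}
$$

Inequality (4) is the monotonicity of the gradient mapping [17, Thm. 10.9]. Inequality (5) follows by expanding the projection inequality $\langle\rho-g,\,z^\circ-z+\rho\rangle\le0$.

## 3 A Nested Linearization Algorithm

### 3.1 The algorithm

The algorithm passes through the stages once. It solves the whole problem to a tight tolerance and fixes $x_1$. It then reoptimizes at the nodes of stage 2 with a looser tolerance, fixes $x_2$, and so on. The tolerances grow fast enough that later corrections affect only a small fraction of the scenarios in any node. In §§ 3.1 and 3.2 we assume (3), except in Theorem 3.1 b).

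---

**Algorithm 1** Nested linearization

*Step 0: Initialization.* Choose $x\in X\cap S$ and set

$$
\alpha:=\varepsilon/8,\qquad \tau_t:=\tfrac{\varepsilon}{4}\,\alpha^{(T-t)/2},\qquad \eta:=\tau_1/4 .
$$

Each worker picks $s(\xi)\in\nabla c(x(\xi),\xi)-\partial^{\mathsf C}w(x(\xi),\xi)$ and publishes $\tilde s(\xi)$ with $\|\tilde s(\xi)-s(\xi)\|\le\eta$.

**for** $t=1,\dots,T$ (*phase $t$*), at all nodes $v$ of stage $t$ in parallel, **do**

- *Step 1: Trial point.* On $v$, for $j=t,\dots,T$, set
$$x_j^+:=\mathtt{proj}_{X_j}\big(x_j-\mathbb E_j\tilde s_j/L\big),\qquad r_j:=L(x_j-x_j^+).$$
- *Step 2: Test.* If $\mathbb E[\sum_{j\ge t}\|r_j\|^2\mid v]\le\tau_t^2$, end the phase at $v$.
- *Step 3: Move.* On $v$, replace $x_j$ by $x_j^+$ for $j\ge t$. The workers of $v$ renew $s$ and $\tilde s$. Go to Step 1.

**end for**

---

Steps 1 and 2 use only public information, and simultaneous moves cost one round. Since $\|s_t\|\le2$, messages of $O(n\log n+nT\log(8/\varepsilon))$ bits suffice. When $c\equiv0$, a move solves, up to rounding, a conditional version of the convex subproblem [1, eq. (14)].

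The decision $x_t$ is final after phase $t$. In an implementation, that phase therefore needs to be run only at the node that actually occurs.

### 3.2 Convergence Analysis

**Lemma 3.1** *If every $f(\cdot,\xi)$ has oscillation at most $\Delta$ on $X(\xi)$, then at most $4L\Delta/\tau_t^2$ moves are made at a node of stage $t$.*

*Proof* Consider a move at $v$, and let $\bar r:=\mathbb E[\sum_{j\ge t}\|r_j\|^2\mid v]^{1/2}$. Then $\bar r>\tau_t\ge4\eta$. The projection inequality gives $\langle\mathbb E_j\tilde s_j,x_j^+-x_j\rangle\le-\|r_j\|^2/L$. Moreover, $x_j^+-x_j$ is constant on the nodes of stage $j$. By (3) and the tower property, the move decreases $\mathbb E[f\mid v]$ by at least

$$
\frac{\bar r^2}{L}-\frac{\eta\bar r}{L}-\frac{\bar r^2}{2L}\ \ge\ \frac{\bar r^2}{4L}\ \ge\ \frac{\tau_t^2}{4L}.
$$

The total decrease cannot exceed $\Delta$. □

**Proposition 3.1 (Later corrections are rare)** *Let $v$ be a node of stage $t$, and let $Z\subset v$ be the set of scenarios affected by a move after phase $t$. Then $\mathbb P(Z\mid v)\le\alpha$. The output of Algorithm 1 is $(\varepsilon,0)$-critical.*

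*Proof* If $t=T$, then $Z$ is empty. Let $t<T$, and set $Y:=\sum_{j\ge t}\|r_j\|^2$, evaluated at the end of phase $t$. Thus $\mathbb E[Y\mid v]\le\tau_t^2$.

For $\xi\in Z$, let $j>t$ be the first later phase with a move affecting $\xi$, and let $v'$ be the node of stage $j$ containing $\xi$. Any move in phases $t+1,\dots,j-1$ that affects a scenario of $v'$ also affects $\xi$. Hence $x$ and $\tilde s$ are still unchanged on $v'$ when phase $j$ begins. Since the test fails there,

$$
\mathbb E[Y\mid v']>\tau_j^2\ge\tau_{t+1}^2 .
$$

The nodes $v'$ obtained in this way partition $Z$. Summing over them yields $\tau_{t+1}^2\,\mathbb P(Z\mid v)\le\tau_t^2$, which is the first claim.

At the end of phase $t$, the test and (4) give $\|x_t-\mathtt{proj}_{X_t}(x_t-\mathbb E_t\tilde s_t)\|\le\tau_t$ on $v$. Afterwards $x_t$ is fixed, while $s_t$ changes only on $Z$, and by at most 4 in norm. Projections are nonexpansive, so the final residual on $v$ satisfies

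$$
\|\rho_t\|\le\tau_t+\eta+4\alpha\le\varepsilon. \qquad\square
$$

**Theorem 3.1** *Assume i)–iii), and let $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. A deterministic decomposition method with $B=O(n\log n+nT\log(8/\varepsilon))$ finds an $(\varepsilon,\delta)$-critical policy in at most*

*a) $150\,T\varepsilon^{-2}\min\{1/\delta,(8/\varepsilon)^{T-1}\}$ rounds, if the convex part is smooth;*

*b) $225\,T\varepsilon^{-3}\min\{1/\delta,(8/\varepsilon)^{T-1}\}$ rounds, in general.*

*Proof* Suppose first that (3) holds and that the oscillations are at most $\Delta$, with $\Delta\ge1$. By Lemma 3.1 and Proposition 3.1, Algorithm 1 finds an $(\varepsilon,0)$-critical policy in at most

$$
1+\sum_{t=1}^T\frac{4L\Delta}{\tau_t^2}\le75\,L\Delta\,\varepsilon^{-2}(8/\varepsilon)^{T-1}
$$

rounds. If $1/\delta<(8/\varepsilon)^{T-1}$, run only phase 1, with the same $\eta$ and the larger tolerance $\varepsilon\sqrt\delta/2$. This takes at most $1+16L\Delta/(\delta\varepsilon^2)$ rounds. Markov's inequality gives $\mathbb P(\max_t\|r_t\|>\varepsilon/2)\le\delta$, and (4) gives $\|\rho_t\|\le\|r_t\|+\eta$. The result is therefore $(\varepsilon,\delta)$-critical. Item a) follows with $L=2$ and $\Delta=T$.

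For b), each worker replaces $c$ by its Moreau envelope

$$
c_\varepsilon(z):=\min_{z'}\ c(z')+\tfrac1{2\varepsilon}\|z'-z\|^2 .
$$

This function is convex, and its gradient is $(1/\varepsilon)$-Lipschitz. If $\hat z$ is the minimizer, then $\nabla c_\varepsilon(z)=(z-\hat z)/\varepsilon\in\partial c(\hat z)$. By i), every stage component of this vector has norm at most 1. Hence $\|z_t-\hat z_t\|\le\varepsilon$, as Definition 2.1 requires. Since $c$ is $\sqrt T$-Lipschitz, we also have $0\le c-c_\varepsilon\le\varepsilon T/2$. The preceding argument applies with $L=2/\varepsilon$ and $\Delta=3T/2$. □

### 3.3 Linking Constraints and Specialization to the Elicitable Setting

Suppose that we add constraints $G_t(x_1,\dots,x_t)\le0$. Each $G_t$ may depend on the node of stage $t$, and is convex and 1-Lipschitz in each argument. We assume a quantitative form of relatively complete recourse. There is $\kappa\ge1$ such that, for all $\xi$, $t$ and $x\in X(\xi)$, we have $G_t(x)\le\kappa$, and some $x_t^\circ\in X_t(\xi)$ satisfies

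$$
G_t(x_1,\dots,x_{t-1},x_t^\circ)\le0,\qquad\|x_t-x_t^\circ\|\le\kappa\,G_t(x)_+ . \tag{6}
$$

Define $\gamma_t:=1+\kappa(3+\sum_{j>t}\gamma_j)$ by backward recursion, and set $\Gamma:=1+\kappa\sum_t\gamma_t$.

**Corollary 3.1** *Under i)–iii) and these assumptions, $O(\varepsilon^{-(T+2)})$ rounds suffice to find a policy that is $(\varepsilon,0)$-critical for the penalized problem with convex part $c+\sum_t\gamma_t(G_t)_+$. The implied constant depends only on $T$ and $\kappa$. This policy satisfies $G_t\le(2T+2)\Gamma\varepsilon$ at every node.*

*Proof* After division by $\Gamma$, the penalized problem satisfies i)–iii). Apply Theorem 3.1 b) with tolerance $\varepsilon/\Gamma$, and undo the scaling by (4).

Fix a node of stage $t$, let $V:=G_t(x)_+$, and choose $x_t^\circ$ as in (6). In each scenario of the node, $s_t=\gamma_t\zeta_t+s_t'$, where $\zeta\in\partial(G_t)_+(\hat x)$ and $\|s_t'\|\le2+\sum_{j>t}\gamma_j$. Apply the subgradient inequality between $\hat x$ and the point obtained by replacing $\hat x_t$ with $x_t^\circ$. Together with the Lipschitz bounds, it gives $\langle\zeta_t,x_t-x_t^\circ\rangle\ge V-2T\varepsilon$. Since $\|\mathbb E_ts_t\|\le\Gamma+1$, inequality (5) yields

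$$
\gamma_t(V-2T\varepsilon)-\Big(2+\sum_{j>t}\gamma_j\Big)\kappa V\le\varepsilon(\Gamma+1)+\kappa V .
$$

By the definition of $\gamma_t$, we get $V\le(2T\gamma_t+\Gamma+1)\varepsilon\le(2T+2)\Gamma\varepsilon$. □

We now return to (2). Convexity is globally elicitable [2] if $F+\frac e2\operatorname{dist}(\cdot,S)^2$ is convex on $X$ for some $e\ge0$. In that case $F$ is convex on $X\cap S$, and the geometric tolerances are unnecessary.

**Proposition 3.2** *Assume i)–iii), with a smooth convex part and $w$ continuously differentiable. Suppose that $F$ is convex on $X\cap S$ and that every $X(\xi)$ has diameter at most $D>0$. Then an $(\varepsilon,0)$-critical policy can be found with $T\lceil4D^2/\varepsilon^2\rceil$ rounds of exact gradient evaluations.*

*Proof* Run Algorithm 1 with $L=2$ and $\tilde s=s$, omit the test, and make $k:=\lceil4D^2/\varepsilon^2\rceil$ moves in each phase. At a node $v$ of stage $t$, this is the projected gradient method for the convex conditional problem, in the inner product $\mathbb E[\langle\cdot,\cdot\rangle\mid v]$. Its optimality gap after $k$ moves is at most $LD^2/(2k)$; see [17, Thm. 10.21], whose proof uses convexity only between feasible points.

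Later phases neither increase $\mathbb E[f\mid v]$ nor change $x_1,\dots,x_{t-1}$. The bound on the gap therefore still holds at termination. One further move at $v$ would decrease the conditional objective by at least $\|r_t\|^2/(2L)$. Hence $\|\rho_t\|^2\le\|r_t\|^2\le L^2D^2/k\le\varepsilon^2$. □

## 4 A Lower Bound for All Decomposition Methods

We first describe a communication problem that requires many rounds. We then encode it in a smooth function and distribute that function over a scenario tree.

### 4.1 A Planted Path Problem

A *list* $\Lambda$ is a sequence of $m$ pairs from $[Q]^2$. Its sets of first and second coordinates are $\operatorname{dom}\Lambda$ and $\operatorname{ran}\Lambda$. For $a\in\operatorname{dom}\Lambda$, let $\Lambda(a)$ be the second coordinate of the first pair that begins with $a$.

Set $a_0:=1$, and draw $a_1,\dots,a_M$ independently and uniformly from $[Q]$. Draw lists $\Lambda_1,\dots,\Lambda_M$ with independent uniform entries. Then *plant* each $\Lambda_i$ by overwriting an independent, uniformly chosen entry with $(a_{i-1},a_i)$.

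Player $p\in\{0,1\}$ receives the lists with $i\equiv p$. In each round, the two players simultaneously publish $\bar B$ bits each. The published strings form the *transcript*. The next lemma is proved in the Appendix.

**Lemma 4.1** *Let $\beta:=\frac12(20M2^{\bar B})^{-M}$, $m:=\lceil5000M^4\ln(1/\beta)\rceil$ and $Q:=10Mm^2$.*

*a) With probability at least $0.9$,*

$$
\Lambda_i(a_{i-1})=a_i\ \ (1\le i\le M),\qquad\operatorname{ran}\Lambda_i\cap\operatorname{dom}\Lambda_{i+1}=\{a_i\}\ \ (1\le i<M). \tag{7}
$$

*b) For a deterministic protocol with fewer than $M$ rounds, any function of the transcript equals $a_M$ with probability at most $0.37$.*

### 4.2 A Smooth Chain

Let $d:=\lceil16\ln Q\rceil$. Fix unit vectors $u_1,\dots,u_Q\in\mathbb R^d$ with $\langle u_a,u_b\rangle\le\frac12$ for $a\ne b$. They exist because two random normalized sign vectors violate this bound with probability at most $e^{-d/8}\le Q^{-2}$, by Hoeffding's inequality. Their mutual distances are at least 1.

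Fix a nonincreasing $C^\infty$ function $\psi$ equal to 1 on $(-\infty,\frac1{16}]$ and to 0 on $[\frac19,\infty)$. Define

$$
\Psi_a(y):=\psi(\|y-u_a\|^2),\qquad\Phi_a(y):=\exp(-\|y-u_a\|^2),
$$

and, for a list $\Lambda$,

$$
h_\Lambda(y,y'):=-\sum_{a\in\operatorname{dom}\Lambda}\Psi_a(y)\,\Phi_{\Lambda(a)}(y'),\qquad q_\Lambda(y):=\sum_{a\notin\operatorname{ran}\Lambda}\Psi_a(y).
$$

When $y$ is near $u_a$, the function $h_\Lambda$ pulls $y'$ toward $u_{\Lambda(a)}$. The penalties $q_\Lambda$ will prevent unplanted entries from creating additional critical points.

The $\Psi_a$ are supported in disjoint closed balls of radius $\frac13$. Hence $-1\le h_\Lambda\le0\le q_\Lambda\le1$, and the gradients and Hessians of these functions are bounded in norm by an absolute constant $H\ge1$.

Given weights $\omega_i>0$, and with the conventions $y_0:=u_{a_0}$ and $q_{\Lambda_0}:=0$, let

$$
\mathcal F(y_1,\dots,y_M):=\sum_{i=1}^M\omega_i\big[h_{\Lambda_i}(y_{i-1},y_i)+q_{\Lambda_{i-1}}(y_{i-1})\big]. \tag{8}
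$$

**Lemma 4.2** *Assume (7). Let $y_1,\dots,y_M$ lie in the unit ball, and suppose that $i$ is the first index with $\|y_i-u_{a_i}\|>\frac14$. Then there is $y^\circ$ in the unit ball such that*

$$
\|y_i-y^\circ\|\ge\tfrac14,\qquad\langle\nabla_{y_i}\mathcal F,\,y_i-y^\circ\rangle\ge\frac{\omega_i}{200}\|y_i-y^\circ\| .
$$

*Proof* Write $y:=y_i$ and $u:=u_{a_i}$. Since $\Psi_{a_{i-1}}(y_{i-1})=1$, the part of $\mathcal F$ that depends on $y$ is

$$
-\omega_i\Phi_{a_i}(y)+\sum_a k_a\Psi_a(y).
$$

Here $k_a=0$ if $i=M$. Otherwise,

$$
k_a=\omega_{i+1}\Big(\mathbf 1\{a\notin\operatorname{ran}\Lambda_i\}-\mathbf 1\{a\in\operatorname{dom}\Lambda_{i+1}\}\,\Phi_{\Lambda_{i+1}(a)}(y_{i+1})\Big).
$$

By (7), $k_{a_i}\le0$, and $k_a\ge0$ for $a\ne a_i$. Note also that $\Phi_{a_i}(y)\ge e^{-4}$.

Suppose first that $\|y-u_a\|>\frac13$ for all $a\ne a_i$. Since $k_{a_i}\psi'\ge0$, the gradient is a multiple of $y-u$ with coefficient at least $2e^{-4}\omega_i$. The point $y^\circ:=u$ has the required properties, because $e^{-4}/2>1/200$.

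Otherwise, $\|y-u_a\|\le\frac13$ for exactly one $a\ne a_i$. Take $y^\circ:=y-u_a$, which lies in the unit ball at distance 1 from $y$. Then

$$
\langle\nabla_{y_i}\mathcal F,u_a\rangle=2\omega_i\Phi_{a_i}(y)\langle y-u,u_a\rangle+2k_a\psi'(\|y-u_a\|^2)\langle y-u_a,u_a\rangle .
$$

The last term is nonnegative, since $k_a\ge0$, $\psi'\le0$ and $\langle y,u_a\rangle\le1$. Moreover, $\langle y-u,u_a\rangle\ge\frac23-\frac12=\frac16$. The sum is therefore at least $e^{-4}\omega_i/3>\omega_i/200$. □

### 4.3 Distributing the Chain over a Scenario Tree

Set $\theta:=1/(8H)$ and $c_0:=\theta/10^4$. Let $0<\varepsilon\le c_0$ and $\delta\in[0,1)$.

*The tree.* Choose $K=2^J$ with $c_0/\varepsilon\le K<2c_0/\varepsilon$. Let $N_0$ be the largest power of two with $N_0\le K^{T-1}$ and $N_0<1/\delta$. Then

$$
N_0\ge\min\{K^{T-1},1/(2\delta)\}. \tag{9}
$$

Write $N_0=K_1\cdots K_{T-1}$ with integers $1\le K_t\le K$. Let the $\xi_t$ be independent, with $\xi_t$ uniform on $[K_t]$ for $t<T$ and $\xi_T$ uniform on $\{0,1\}$. There are $N=2N_0$ scenarios, and every node has probability at least $1/N_0>\delta$.

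*The variables.* A *block* of radius $\sigma$ is a variable in $\mathbb R^d$ constrained to the ball of radius $\sigma$ about the origin. For $t<T$, the decision $x_t$ consists of $K_t+1$ blocks of radius 1. The decision $x_T$ consists of $K^2$ blocks of radius $1/K$, followed by $J$ blocks of radii $2/K,4/K,\dots,1$. Thus the last block of $x_T$ has radius 1, and the squared radii in $x_T$ sum to at most $7/3$. This defines the sets $X_t$. A policy has one copy of these blocks at each node of stage $t$.

*The order.* Traverse the tree depth first, starting and ending at the root. A node of stage $t<T$ is visited $K_t+1$ times, and at each visit we record its next block. A node of stage $T$ is visited once, and we record all its blocks in order. This enumerates the blocks of a policy as $z_1,\dots,z_M$, where

$$
N_0K^2\le M\le2N_0(K^2+T). \tag{10}
$$

Let $\sigma_i$ and $v_i$ be the radius and the node of $z_i$, and set $y_i:=z_i/\sigma_i$. The last block $z_M=y_M$ is part of the first-stage decision.

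*The costs.* For $i\ge2$, the nodes $v_{i-1}$ and $v_i$ are equal or adjacent. Let $\bar v_i$ be the deeper of the two, and let $\bar v_1$ be the root. Put $\sigma_0:=1$ and $\lambda_i:=\min\{\sigma_{i-1},\sigma_i\}^2$. We take $c\equiv0$ and $w=-f$, where

$$
f(x,\xi):=2\theta\sum_{i:\ \xi\in\bar v_i}\lambda_i\cdot\begin{cases}h_{\Lambda_i}(y_{i-1},y_i)&\text{if }i\equiv\xi_T,\\ q_{\Lambda_{i-1}}(y_{i-1})&\text{otherwise.}\end{cases} \tag{11}
$$

All blocks in (11) belong to nodes containing $\xi$, so this is a function of $x(\xi)$. It depends only on the lists of player $\xi_T$. Its expectation is (8), with weights

$$
\omega_i=\theta\lambda_i\,\mathbb P(\bar v_i).
$$

**Proposition 4.1** *For any lists, the problem defined by (11) satisfies i)–iii). If (7) holds, every $(\varepsilon,\delta)$-critical policy satisfies $\|z_M-u_{a_M}\|\le\frac14$.*

*Proof* Fix $\xi$. The sum (11) contains the term $i=1$, two terms for each edge on the path of $\xi$, and the terms internal to its node of stage $T$. The weights $\lambda_i$ of the last group sum to at most $4/3$. Altogether $\sum\lambda_i\le3T$, and the oscillation is at most $6\theta T\le T$.

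A block $z_i$ occurs in at most two terms, and $\lambda_i,\lambda_{i+1}\le\sigma_i^2$ whenever these weights are defined. Therefore

$$
\|\nabla_{z_i}f\|\le4\theta H\sigma_i=\sigma_i/2,\qquad\|\nabla^2f\|\le4\theta H=1/2. \tag{12}
$$

For $t<T$, at most four blocks of $x_t$ occur in $f(\cdot,\xi)$. For $t=T$, the squared radii sum to less than 4. In both cases (12) gives $\|\nabla_{x_t}f\|\le1$. This proves i)–iii).

Now assume (7), and consider a feasible policy with $\|z_M-u_{a_M}\|>\frac14$. Take $i$ and $y^\circ$ from Lemma 4.2, and set $z^\circ:=\sigma_iy^\circ$. Let $t$ be the stage of $v_i$. The block of $\mathbb E[\nabla_{x_t}f\mid v_i]$ corresponding to $z_i$ is

$$
g=\frac{\nabla_{y_i}\mathcal F}{\sigma_i\,\mathbb P(v_i)} .
$$

By (12), $\|g\|\le\sigma_i\le4\|z_i-z^\circ\|$. Projection onto $X_t$ acts block by block. Hence (5) and Lemma 4.2 give, on $v_i$,

$$
\|\rho_t\|\ \ge\ \frac{\langle g,z_i-z^\circ\rangle}{5\|z_i-z^\circ\|}\ \ge\ \frac{\theta}{1000}\cdot\frac{\lambda_i}{\sigma_i}\cdot\frac{\mathbb P(\bar v_i)}{\mathbb P(v_i)} .
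$$

If $t=T$, then $\bar v_i=v_i$ and $\sigma_{i-1}\ge\sigma_i/2$, so $\lambda_i/\sigma_i\ge1/(4K)$. If $t<T$, then $\sigma_{i-1}=\sigma_i=1$ and $\mathbb P(\bar v_i)\ge\mathbb P(v_i)/K$. In both cases,

$$
\|\rho_t\|\ge\frac{\theta}{4000K}>\varepsilon .
$$

Since $\mathbb P(v_i)>\delta$, the policy is not $(\varepsilon,\delta)$-critical. □

**Theorem 4.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $T,B\ge1$, $\varepsilon\in(0,c_0]$ and $\delta\in[0,1)$. There are a tree with equiprobable scenarios and products of balls $X_t$, with*

$$
n_t\le C_0\,\varepsilon^{-2}\big(T\ln(1/\varepsilon)+\ln B\big),
$$

*for which the following holds. For every $B$-bit decomposition method using fewer than*

$$
\Big(\frac{c_0}{\varepsilon}\Big)^2\min\Big\{\frac1{2\delta},\Big(\frac{c_0}{\varepsilon}\Big)^{T-1}\Big\} \tag{13}
$$

*rounds, there is a problem satisfying i)–iii), with $c\equiv0$ and $w$ of class $C^\infty$, on which the method succeeds with probability less than $1/2$. This is true even if success only means returning a point within distance $1/5$ of the first-stage decision of some $(\varepsilon,\delta)$-critical policy.*

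*Proof* Use the construction above, with the random lists of Lemma 4.1 and $\bar B:=N_0B$. By (10),

$$
d=O(\ln M+\ln\bar B+1)=O(T\ln(1/\varepsilon)+\ln B).
$$

Since $n_t\le2K^2d$, the dimension bound follows. The public data do not depend on the lists.

Fix the random seed of the method. Player $p$ can simulate all $N_0$ workers with $\xi_T=p$, so the method defines a deterministic protocol with $\bar B$-bit messages. By (9) and (10), it has fewer than $M$ rounds. From its output, read the last block of the first-stage decision and return the index of the nearest $u_a$.

If (7) holds and the method succeeds, Proposition 4.1 places that block within $\frac14+\frac15<\frac12$ of $u_{a_M}$. The returned index is then $a_M$. By Lemma 4.1, the probability of success over the lists is at most $0.37+0.1<\frac12$. Averaging over the seed shows that some choice of lists gives the required problem. □

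The dimension grows only logarithmically with $B$. Any bound on the message length that is polynomial in $n$, $N$, $T$ and $1/\varepsilon$ is therefore covered, with $n$ polynomial in $T$ and $1/\varepsilon$. Theorems 3.1 a) and 4.1 together prove (1).

### 4.4 Additional Comments

The restriction to finite messages does not exempt methods that use exact derivatives.

**Corollary 4.1** *Theorem 4.1 also holds, with $\ln W$ in place of $\ln B$, for methods that in each round obtain the exact values and derivatives of every scenario function at $W$ points chosen from the earlier answers.*

*Proof* Near a given point, each term of (11) involves at most one $\Psi_a$, and this $a$ is determined by the point. The term is then specified by $\Lambda_i(a)$, or its absence, or by whether $a\in\operatorname{ran}\Lambda_{i-1}$. Thus $WM\lceil\log_2(Q+1)\rceil$ bits per worker simulate a round exactly. Since $\ln Q=O(\ln(MNB))$, some $B$ polynomial in $W$, $M$ and $N$ is large enough. □

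When $c\equiv0$, an iteration of the algorithm in [1] evaluates $w$ and its gradient at no more than one new point per scenario. In the worst case, that algorithm therefore needs at least $(c_0/\varepsilon)^{T+1}-1$ iterations to reach an $(\varepsilon,0)$-critical policy.

The sets $X(\xi)$ in our construction have squared diameter at most $10TK\le T/\varepsilon$. By Proposition 3.2, smooth problems satisfying i)–iii) with globally elicitable convexity need at most $5T^2\varepsilon^{-3}$ gradient rounds on the same tree and the same sets. The exponential growth is thus caused by nonconvexity, and not by the size of the tree alone.

## 5 Conclusions

For normalized multistage problems with stagewise constraints and a smooth convex part, time-consistent $\varepsilon$-criticality takes $\Theta(\varepsilon^{-(T+1)})$ decomposition rounds in the worst case, for each fixed $T$ and messages of polynomial length. Reoptimizing with geometrically increasing tolerances attains this order. Randomization and global solution of the scenario subproblems cannot improve it, whereas globally elicitable convexity removes the exponential dependence on the horizon for smooth costs.

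Two gaps remain. For a nonsmooth convex part, we locate the exponent only in $[T+1,T+2]$. For constraints linking several stages, our upper bound concerns a penalized problem and requires the recourse condition (6).

## Appendix

**Proof of Lemma 4.1.** For a), take an entry of $\Lambda_i$ and an entry of $\Lambda_{i+1}$, not both planted. The second coordinate of the former equals the first coordinate of the latter with probability $1/Q$. An unplanted entry of $\Lambda_1$ begins with $a_0$ with the same probability. There are at most $Mm^2$ such events, and (7) holds if none occurs.

For b), we may assume that the protocol has exactly $M-1$ rounds. We compare it with an artificial process in which list $j$ is not planted until round $j$.

*Notation.* Let $\mathbf a:=(a_0,\dots,a_M)$. For a transcript $\pi$, let $A_p^j$ be the set of inputs of player $p$ that produce that player's recorded messages in rounds $1,\dots,j$, given the recorded history. This set depends only on the messages of $p$ up to round $j$ and those of the other player up to round $j-1$. The set $A_p^0$ contains all inputs.

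Given $\mathbf a$, let $\mu_p^j$ be the law of the input of $p$ when only the lists with index at most $j$ are planted. It depends only on $a_0,\dots,a_j$. If $p\not\equiv j$, then $\mu_p^j=\mu_p^{j-1}$. The two true inputs are independent given $\mathbf a$, so

$$
\mathbb P(\pi\mid\mathbf a)=\mu_0^M(A_0^{M-1})\,\mu_1^M(A_1^{M-1}). \tag{14}
$$

*The artificial process.* Define a law $\widetilde{\mathbb P}$ for $(\mathbf a,\pi)$ as follows. The vector $\mathbf a$ has its true law. Given $\mathbf a$ and the history, the two messages of round $j$ are independent, and that of player $p$ is drawn with probabilities

$$
k_p^j:=\mu_p^j(A_p^j)/\mu_p^j(A_p^{j-1}).
$$

If the denominator vanishes, a fixed message is sent and $k_p^j:=1$. Under $\widetilde{\mathbb P}$ the transcript is independent of $a_M$. Any guess is therefore correct with probability at most $1/Q\le0.1$.

For $j=1,\dots,M$ and $p\equiv j$, define, when the denominator is positive,

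$$
\ell_j:=\mu_p^j(A_p^{j-1})/\mu_p^{j-1}(A_p^{j-1}).
$$

Note that $\ell_1=1$. Let $E$ be the event that all realized $k_p^j$ are at least $(20M2^{\bar B})^{-1}$, and that all $\ell_j$ are defined and at least $1-1/(10M)$. On $E$ no denominator vanishes, and telescoping (14) gives

$$
\mathbb P(\mathbf a,\pi)=\widetilde{\mathbb P}(\mathbf a,\pi)\prod_{j=1}^M\ell_j\ \ge\ 0.9\,\widetilde{\mathbb P}(\mathbf a,\pi). \tag{15}
$$

*The effect of one planting.* Fix $j\ge2$ and $p\equiv j$. Write $A:=A_p^{j-1}$ and $\nu:=\mu_p^{j-1}=\mu_p^{j-2}$. Both are determined by the tuple $U$ consisting of $a_0,\dots,a_{j-2}$, the first $j-2$ rounds, and the message of $p$ in round $j-1$. Under $\widetilde{\mathbb P}$, these messages are generated using only $a_0,\dots,a_{j-2}$. Hence $(a_{j-1},a_j)$ is uniform on $[Q]^2$ and independent of $U$.

Condition on a value of $U$ with $\nu(A)\ge\beta$. Let $\nu_l$ be the law of entry $l$ of $\Lambda_j$ under $\nu(\cdot\mid A)$, and let $\upsilon$ be the uniform law on $[Q]^2$. Under $\nu$, these entries are uniform and independent of each other and of the other lists. Overwriting an entry thus has the same effect as conditioning on its value, and Bayes' rule gives

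$$
\ell_j=\frac{Q^2}{m}\sum_{l=1}^m\nu_l(a_{j-1},a_j).
$$

Relative entropy with respect to a product measure is superadditive over the coordinates [18]. Therefore

$$
\sum_{l=1}^m\mathrm{KL}(\nu_l\,\|\,\upsilon)\le\mathrm{KL}\big(\nu(\cdot\mid A)\,\|\,\nu\big)=\ln\frac1{\nu(A)}\le\ln\frac1\beta .
$$

Pinsker's inequality $\|\nu_l-\upsilon\|_{\mathrm{TV}}^2\le\frac12\mathrm{KL}(\nu_l\,\|\,\upsilon)$ and the Cauchy–Schwarz inequality now yield

$$
\widetilde{\mathbb E}\big[(1-\ell_j)_+\mid U\big]\le\frac1m\sum_{l=1}^m\|\nu_l-\upsilon\|_{\mathrm{TV}}\le\sqrt{\frac{\ln(1/\beta)}{2m}}\le\frac1{100M^2}.
$$

By Markov's inequality,

$$
\widetilde{\mathbb P}\Big(\nu(A)\ge\beta\ \text{ and }\ \ell_j<1-\frac1{10M}\Big)\le\frac1{10M}. \tag{16}
$$

*Conclusion.* A message has at most $2^{\bar B}$ values. Its realized probability is thus below $(20M2^{\bar B})^{-1}$ with probability at most $1/(20M)$. Over all messages, these events have total probability at most $0.1$.

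Suppose that none of them occurs but $E$ fails. Let $j$ be the first index at which the condition on $\ell_j$ fails, and let $p\equiv j$. Telescoping gives

$$
\mu_p^{j-1}(A_p^{j-1})=\prod_{i<j}k_p^i\prod_{i<j,\ i\equiv p}\ell_i\ \ge\ 0.9\,(20M2^{\bar B})^{-M}\ \ge\ \beta .
$$

So $\ell_j$ is defined, and the event in (16) occurs. Summing over $j$ shows that $\widetilde{\mathbb P}(E)\ge0.8$.

Consequently, with $\widetilde{\mathbb P}$-probability at least $0.7$, the event $E$ occurs and the guess is wrong. By (15), the guess is wrong with $\mathbb P$-probability at least $0.63$. □
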